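\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Y}{\mathbf{Y}}
\newcommand{\St}{\mathbf{S}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\MMM}{\mathcal{M}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{One forecast for all planners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Defensive forecasting, U-calibration, and omniprediction produce probability forecasts that many decision makers can follow with small regret, whatever the data. Those decision makers are myopic. This paper is about planners: their actions change the state of a controlled system, they solve a dynamic program under a forecast of the whole future, and they are compared with policies that generate their own states.

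I show that there is a single random probability measure on infinite sequences under which, on every individual sequence, every exact planner for every finite stationary recoverable system has regret $O(N^{3/4})$ over $N$ rounds to every computable policy. The bound extends to all finite-dimensional families of systems, and in this generality the exponent $3/4$ is optimal: no forecaster can improve it, even for systems with two states. For myopic decision makers the exponent is $1/2$.

The exponent $1/2$ returns, with optimal dependence on the cost of recovery and on the number of competing policies, if planners round their parameters and use continuous choice functions. This follows from a general result: for any countable collection of decision problems there is one measure under which minimizing expected loss inherits the guarantees that any algorithm has against two experts. When decisions also determine what is observed, the cost of sharing a forecast among $J$ decision makers can rise from order $\sqrt{\ln J}$ to order $J$.
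\end{abstract}

\section{Introduction}\label{sec:intro}

Vovk \cite{vovk06} showed that probability forecasts which pass suitable tests on every data sequence can be turned into good decisions by minimizing expected loss. He ended his paper with two limitations of the method: it looks only one step ahead, and it assumes that decisions have no effect on the future. To discuss them it is convenient to distinguish three kinds of decision makers.
\begin{description}
\item[Myopic decision makers] face a problem that starts afresh in every round.
\item[Planners] control a system driven by public observations, such as an inventory driven by demand or a reservoir driven by rainfall. Their decisions change their future states and losses, but not the observations.
\item[Big decision makers] also influence what they will observe.
\end{description}

The first kind is now well understood. One forecaster can give regret of order $\sqrt N$ to every myopic decision maker who responds optimally to its forecasts \cite{kleinberg23,luo24}. There are extensions to swap regret \cite{hu24,noarov23,rivkin26} and to rich benchmark classes \cite{okoroafor25}, and there are fast rates for mixable losses \cite{chernov09,liu26a}. For planners, the known guarantees on individual sequences come from algorithms designed for a given system and a given benchmark class \cite{abbasi13,daniely19,evendar09,merhav02}. To my knowledge it has been open whether one forecast can serve all planners, each of whom simply treats it as true.

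This paper shows that it can, and finds the rates. Section \ref{sec:UC} states the asymptotic result. Section \ref{sec:DF} applies defensive forecasting to arbitrary decision problems and shows what goes wrong for big decision makers. Section \ref{sec:approx} gives the optimal $\sqrt N$ bound for planners who round their parameters. The main results are in Sections \ref{sec:exact} and \ref{sec:lower}: for exact planners in finite-dimensional families of systems, the best achievable regret is $N^{3/4}$, up to logarithmic factors. The upper bounds are existence results, and no computational efficiency is claimed.

\section{Universal consistency for planners}\label{sec:UC}

The \emph{observation space} $\Y$ is a finite set of size $m\ge2$. We write $\PPP(\Omega)$ for the set of probability measures on $\Omega$, with the topology of weak convergence. A \emph{forecast} is a measure $P\in\PPP(\Y^\infty)$. It is \emph{positive} if every finite sequence has positive probability.

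A \emph{system} $M$ with horizon $N$ consists of a finite state space $\St$ of size $S$ with a distinguished initial state $s_1$, a finite action space $\A$, and, for $n=1,\dots,N$, losses $\lambda_n(s,a,y)\in[0,1]$ and transition probabilities $T_n(\cdot\mid s,a,y)\in\PPP(\St)$.

\bigskip
\noindent\textsc{Planning protocol}\nopagebreak
\begin{tabbing}
\qquad\=\kill
Reality secretly chooses $\omega=(y_1,y_2,\dots)\in\Y^\infty$.\\
Forecaster announces $P\in\PPP(\Y^\infty)$, possibly drawn at random.\\
FOR $n=1,\dots,N$:\\
\>Decision Maker chooses $a_n\in\A$.\\
\>Reality reveals $y_n$.\\
\>Decision Maker loses $\lambda_n(s_n,a_n,y_n)$ and moves to $s_{n+1}\sim T_n(\cdot\mid s_n,a_n,y_n)$.\\
END FOR.
\end{tabbing}

\noindent Forecaster does not know $M$. Side information, including the advice of experts, can be made part of the observations.

A \emph{policy} $\sigma$ gives a distribution $\sigma(\cdot\mid u,s)\in\PPP(\A)$ for every sequence $u$ of past observations and every current state $s$. Let $L_M(\sigma,\omega)$ be its expected total loss when the observations are fixed to be $\omega$. Nothing is gained by letting a strategy remember its past states or coin tosses, since the conditional law of $a_n$ given $u$ and $s_n$ defines a policy with the same loss. In particular, the set of functions $L_M(\sigma,\cdot)$ is convex. The \emph{regret} of $\sigma$ to a policy $\pi$ is
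\[
L_M(\sigma,\omega)-L_M(\pi,\omega).
\]
Each policy is charged for its own sequence of states, so this is policy regret in the sense of \cite{arora12}.

For a positive $P$, set $V_u(s):=0$ if $|u|=N$, and for $|u|=n-1<N$ set
\begin{align*}
V_u(s,a)&:=\sum_{y}P(y\mid u)\Bigl(\lambda_n(s,a,y)+\sum_{s'}T_n(s'\mid s,a,y)V_{uy}(s')\Bigr),\\
V_u(s)&:=\min_aV_u(s,a).
\end{align*}
An \emph{exact planner} for $M$ and $P$ is a policy that, at every $(u,s)$, uses only actions attaining this minimum.

Let $D\ge1$ be an integer. The system is \emph{$D$-recoverable} if
\[
V_u(s)-V_u(s')\le D\qquad\text{for all positive }P\text{ and all }u,s,s'.
\]
This holds whenever a policy started in one state can be imitated from any other state at an extra cost of at most $D$. Examples are problems with switching costs and inventories whose level can be corrected within $D$ rounds. Vovk's example of a loss depending on $a_n$ and $y_n,\dots,y_{n+h}$ is an $h$-recoverable system, whose state stores the last $h$ actions and observations.

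A system is \emph{stationary} if $\lambda_n$ and $T_n$ do not depend on $n$. It can then be run with any horizon, and we call it \emph{recoverable} if the same $D$ works for all horizons.

\begin{theorem}\label{thm:UC}
Let $\Pi$ be a countable set of policies, with arbitrary finite state and action spaces (for example, all computable policies). There is a random positive forecast $P$ such that, for every $\omega\in\Y^\infty$, the following holds with probability one. For every stationary recoverable system $M$ and every $\pi\in\Pi$ with the same state and action spaces,
\[
\sup_\sigma L_M(\sigma,\omega)\le L_M(\pi,\omega)+O(N^{3/4})
\]
as the horizon $N$ tends to infinity, where $\sigma$ ranges over the exact planners for $M$ and $P$ with horizon $N$.
\end{theorem}

The same $P$ serves all horizons and a continuum of systems. Ties may be broken arbitrarily, even with knowledge of $\omega$. The proof is at the end of Section \ref{sec:exact}.

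\subsection*{Recoverability and randomization}

Some condition of recoverability is needed. If the first action is an irreversible bet on $y_1$ that determines all later losses, every strategy has linear regret to one of two policies.

Randomization is needed as well. If $P$ and the tie-breaking rule are known to Reality, she can make an exact planner for the $0$--$1$ loss err in every round. In the next two sections the forecast will be deterministic, and the randomization will be done by the decision makers.

\section{Defensive forecasting for arbitrary decision problems}\label{sec:DF}

\subsection*{Neutral measures}

Let $\Omega$ be a compact metric space. A \emph{test} is a lower semicontinuous function $t:\Omega\times\PPP(\Omega)\to[0,\infty]$ such that $\int t(\omega,P)\,P(d\omega)\le1$ for all $P$. We will use the following result of Levin \cite{levin76}; proofs can be found in \cite{gacs05} and in \cite{vovk06}, Lemma 1. Sandroni \cite{sandroni03} proved a randomized counterpart.

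\begin{lemma}[Levin]\label{lem:levin}
For every test $t$ there is $P\in\PPP(\Omega)$ with $t(\omega,P)\le1$ for all $\omega\in\Omega$.
\end{lemma}

\subsection*{From two experts to all problems}

We identify a strategy with its loss as a function of $\omega$. A \emph{decision problem} is then a non-empty convex precompact set $\Gamma\subseteq C(\Omega)$. A \emph{$\delta$-choice function} is a continuous map $P\in\PPP(\Omega)\mapsto\gamma_P\in\Gamma$ such that
\[
\int\gamma_P\,dP\le\inf_{\gamma\in\Gamma}\int\gamma\,dP+\delta\qquad\text{for all }P.
\]
One exists for every $\delta>0$: average a finite $\delta/2$-net of $\Gamma$ with weights proportional to $\exp(-c\int\gamma\,dP)$, for a large enough $c$.

A \emph{benchmark} is any $b\in C(\Omega)$. Say that a pair $(\epsilon,r)$, with $\epsilon\ge0$, is \emph{achievable} for $(\Gamma,b)$ if for every $\gamma\in\Gamma$ there is $\gamma'\in\Gamma$ such that
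\begin{equation}\label{eq:achievable}
\gamma'\le\min(\gamma,\,b+r)+\epsilon\qquad\text{everywhere on }\Omega.
\end{equation}
In words, some algorithm can compete with the two experts $\gamma$ and $b$, with regret $\epsilon$ to the first and $r+\epsilon$ to the second. Unequal guarantees of this kind are studied in \cite{evendar08,koolen13}.

\begin{theorem}\label{thm:transfer}
For $i=1,2,\dots$, let $(\epsilon_i,r_i)$ be achievable for $(\Gamma_i,b_i)$, and let $P\mapsto\gamma_{i,P}$ be a $\delta_i$-choice function for $\Gamma_i$, where $\delta_i>0$. Let $w_i>0$ and $\sum_iw_i\le1$. There is $P\in\PPP(\Omega)$ such that
\[
\gamma_{i,P}(\omega)\le b_i(\omega)+r_i+\frac{\epsilon_i+\delta_i}{w_i}\qquad\text{for all }i\text{ and }\omega.
\]
\end{theorem}

\begin{proof}
Fix $P$ and drop the index $i$. Applying (\ref{eq:achievable}) to $\gamma:=\gamma_P$ gives
\[
\int\gamma_P\,dP-\delta\le\int\gamma'\,dP\le\int\gamma_P\,dP-\int(\gamma_P-b-r)^+\,dP+\epsilon.
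\]
So $\int(\gamma_P-b-r)^+\,dP\le\epsilon+\delta$. It follows that
\[
t(\omega,P):=\sum_i\frac{w_i}{\epsilon_i+\delta_i}\bigl(\gamma_{i,P}(\omega)-b_i(\omega)-r_i\bigr)^+,
\]
a sum of non-negative continuous functions, is a test. For the measure of Lemma \ref{lem:levin} each summand is at most $1$.
\end{proof}

The decision maker never runs the algorithm $\gamma'$ and need not know $b$. For example, in an $\eta$-mixable game the Aggregating Algorithm \cite{vovk98} with weights $1-w$ and $w$ achieves $\epsilon=\frac1\eta\ln\frac1{1-w}$ and $r+\epsilon=\frac1\eta\ln\frac1w$. Hence $r+\epsilon/w\le\frac1\eta(\ln\frac1w+1)$, and we recover a bound of the type proved in \cite{chernov09}, up to an additive constant.

\subsection*{Big decision makers}

Theorem \ref{thm:transfer} also applies when $\Omega$ is a set of environments that react to decisions. If $b(\omega)$ is the smallest loss possible in $\omega$ and some strategy has regret at most $R$ on $\Omega$, then $(R,0)$ is achievable. So $J$ big decision makers can share one prior, each paying a factor of about $J$. The following example shows that a factor of this order can be necessary.

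Let $J=4N$ and $\Y=\{1,\dots,J\}$. In each of $N$ rounds decision maker $j$ either waits, losing $1/2$ and observing nothing, or acts, observing $y_n$ and losing $\I\{y_n\ne j\}$. On constant sequences he can achieve $R=1/2$: he acts once, and continues if and only if he sees $j$.

Now take any $P\in\PPP(\Y^N)$, and let $q_j$ be the expected number of rounds with $y_n=j$, so that $\sum_jq_j=N$. A pure strategy observes nothing before it first acts. Therefore it either never acts, and loses $N/2$, or acts on every sequence, and has expected loss at least $N/2+1/2-q_j$. Some $j$ has $q_j\le1/4$. For this $j$, any mixed strategy within $1/8$ of optimal waits forever with probability at least $1/2$. Its regret on $(j,j,\dots)$ is at least $N/4=J/16$.

Drawing $P$ at random does not help exact optimizers either, since at most $J/2$ indices have $q_j\ge1/2$. Vovk's observation that good forecasts do not suffice for big decision making thus persists for forecasts of the whole future, once they have to be shared. (For other failures of Bayesian exploration see \cite{leike15}. For algorithms that explore on behalf of a single big decision maker see \cite{appel25,liu26b}.)

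\section{Defensive forecasting for planning: rounded systems}\label{sec:approx}

\subsection*{Results}

From now on $\Omega=\Y^\infty$, and a system $M$ is regarded as the decision problem consisting of all functions $L_M(\sigma,\cdot)$. For planners the factor $1/w$ becomes $\sqrt{\ln(1/w)}$.

\begin{theorem}\label{thm:sqrt}
For $i=1,2,\dots$, let $M_i$ be a $D_i$-recoverable system with horizon $N_i$, and let $\pi_i$ be a policy for it. Let $w_i\in(0,1)$ with $\sum_iw_i\le1$. Let $P\mapsto\sigma_{i,P}$ be policies whose losses form a $w_i$-choice function for $M_i$. There is a forecast $P$ such that, for all $i$ and $\omega$,
\[
L_{M_i}(\sigma_{i,P},\omega)\le L_{M_i}(\pi_i,\omega)+8\sqrt{D_iN_i\ln(1/w_i)}+1.
\]
\end{theorem}

\begin{remark}
The bound is optimal up to a constant factor, even among algorithms designed for one system. This is the standard argument for delayed prediction \cite{weinberger02}. Let $N=kDn$ and $\Y=\{-1,1\}$. At the start of each stretch of $D$ rounds Decision Maker commits to a sign $s$, and he loses $(1-sy)/2$ in each round of the stretch. This system is $D$-recoverable. Let the observations be constant on stretches, with independent fair signs. Every algorithm has expected loss $N/2$. Divide the stretches into $k$ groups of $n$, and consider the $2^k$ policies that are constant on groups. By Khinchin's inequality the expected regret to the best of them is at least $kD\sqrt{n/8}=\sqrt{DNk/8}$.
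\end{remark}

A \emph{family} is a set $\MMM$ of systems with the same horizon, state space, initial state, and action space. The distance between two of them is the largest, over all $(n,s,a,y)$, of the absolute differences between their losses and the total variation distances between their transition probabilities. The family has \emph{dimension at most} $d\ge1$ if, for every $\epsilon\le1/2$, it contains an $\epsilon$-net of size at most $\epsilon^{-d}$. For example, a $1$-Lipschitz image of a subset of $[0,1]^k$ has dimension $O(k)$, and any family of stationary systems has dimension bounded in terms of $S$, $|\A|$, and $m$.

If two systems are at distance at most $\epsilon$, then under the same policy the laws of $s_n$ differ by at most $(n-1)\epsilon$ in total variation. Consequently,
\begin{equation}\label{eq:close}
\text{$L_M(\sigma,\omega)$, $V_u(s)$, and $V_u(s,a)$ each change by at most $N^2\epsilon$}
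\end{equation}
when one system is replaced by the other.

A \emph{rounding planner} replaces his system by a nearest element of a fixed $1/(2N^2)$-net of the family and applies the choice function of that element. Giving each element of the net weight $w_i(2N_i^2)^{-d_i}$ in Theorem \ref{thm:sqrt}, and using (\ref{eq:close}), we obtain the following.

\begin{corollary}\label{cor:round}
For $i=1,2,\dots$, let $\MMM_i$ be a family of $D_i$-recoverable systems with horizon $N_i$ and dimension at most $d_i$, and let $\pi_i$ be a policy for it. Let $w_i>0$ with $\sum_iw_i\le1$. There is a forecast under which, for all $i$, all $M\in\MMM_i$, and all $\omega$, the regret of the rounding planner to $\pi_i$ is at most
\[
8\sqrt{D_iN_i\bigl(d_i\ln(2N_i^2)+\ln(1/w_i)\bigr)}+2.
\]
\end{corollary}

\subsection*{Proof of Theorem \ref{thm:sqrt}}

Fix a $D$-recoverable system and a positive $P$. Suppose a policy $\sigma$ is started after the observations $u$, from some distribution of states. For $n\ge|u|$, let $X^\sigma_n$ be the expectation of
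\[
\text{(the loss in rounds $|u|+1,\dots,n$)}+V_{y_1\dots y_n}(s_{n+1})
\]
with $y_1,\dots,y_n$ held fixed. If $\sigma$ is started at the beginning, in $s_1$, then $X^\sigma_0$ does not depend on $\sigma$, and $X_N^\sigma=L_M(\sigma,\omega)$.

One observation can change the forecast of the whole future, so $X^\sigma$ can have jumps of order $N$. The next lemma uses the fact that these jumps cancel when two policies are compared.

\begin{lemma}\label{lem:mart}
Let an exact planner $\sigma^*$ and a policy $\sigma$ be started after $u$, possibly from different distributions of states. The increment of $X^\sigma-X^{\sigma^*}$ over the next $\ell$ rounds is at least a random variable $G$ satisfying
\[
\E_P(G\mid u)=0,\qquad \E_P(e^{aG}\mid u)\le e^{2a^2D(\ell+D)}\quad\text{for all real }a.
\]
\end{lemma}

\begin{proof}
Given $v=y_1\dots y_{n-1}$, the expectation of $X^\sigma_n-X^\sigma_{n-1}$ is the average of $V_v(s_n,a_n)-V_v(s_n)$. This is non-negative, and it is zero for $\sigma^*$. So $X^\sigma-X^{\sigma^*}$ is a submartingale.

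Cut the $\ell$ rounds into $\lceil\ell/D\rceil$ pieces of length at most $D$. The increment over a piece is the sum of three terms: a quantity known at the start of the piece, a difference of losses, and a difference of two averages of the same function $V_v(\cdot)$, where $v$ is the sequence observed by the end of the piece. The last two terms lie in $[-D,D]$, so the conditional range of the increment has length at most $4D$.

Let $G$ be the sum of these increments after their conditional means, which are non-negative, have been subtracted. By Hoeffding's lemma each piece contributes a factor of at most $e^{2a^2D^2}$ to $\E_P(e^{aG}\mid u)$.
\end{proof}

Drop the index $i$ and write $L_\sigma$ for $L_M(\sigma,\cdot)$. Every system is $N$-recoverable, so we may assume $D\le N$. For any policy $\sigma$, Lemma \ref{lem:mart} gives $L_\sigma-L_{\sigma^*}\ge G$ and $L_\pi-L_{\sigma^*}\ge G'$. By the Cauchy--Schwarz inequality, $\E_Pe^{a(G-G')}\le e^{16a^2DN}$. For every $r$,
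\[
\min(L_\sigma,L_\pi+r)-L_{\sigma^*}\ge G-(G-G'-r)^+.
\]
Since $x^+\le e^{ax-1}/a$ for $a>0$, we obtain
\[
\E_PL_{\sigma^*}\le\E_P\min(L_\sigma,L_\pi+r)+\epsilon,\qquad\epsilon:=\frac1a\,e^{16a^2DN-ar-1}.
\]
This holds for every positive $P$, with its own $\sigma^*$. The losses of policies form a compact convex subset of $\mathbb R^{\Y^N}$, so the minimax theorem shows that $(\epsilon,r)$ is achievable for the benchmark $L_\pi$.

Take $r:=16aDN+(\ln(1/w)-1)/a$. Then $\epsilon=w/a$ and
\[
r+\frac\epsilon w=16aDN+\frac{\ln(1/w)}a,
\]
which equals $8\sqrt{DN\ln(1/w)}$ for the best $a$. Theorem \ref{thm:transfer} completes the proof.

\section{Defensive forecasting for planning: exact planners}\label{sec:exact}

An exact planner depends discontinuously on his system, and so a net of systems does not give a net of planners. For myopic decision makers a little noise in the forecast removes this difficulty (see Remark \ref{rem:myopic}). For planners the difficulty changes the exponent.

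\subsection*{Results}

\begin{theorem}\label{thm:upper}
For $i=1,2,\dots$, let $\MMM_i$ be a family of $D_i$-recoverable systems with horizon $N_i$, with $S_i$ states, and of dimension at most $d_i$. Let $\pi_i$ be a policy for it, and let $w_i>0$ with $\sum_iw_i\le1$. Set
\[
\Lambda_i:=24d_i\sqrt{N_i}\ln(mS_i)+\ln(1/w_i).
\]
There is a random positive forecast $P$ such that, for every $\omega$ and every $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:upper}
L_M(\sigma,\omega)\le L_M(\pi_i,\omega)+\Bigl(16+\frac x{\sqrt{N_i}}\Bigr)\sqrt{D_iN_i\Lambda_i}
\end{equation}
for all $i$, all $M\in\MMM_i$, and all exact planners $\sigma$ for $M$ and $P$.
\end{theorem}

For a single family the bound is $O\bigl(\sqrt{Dd\ln(mS)}\,N^{3/4}\bigr)$, whatever the number of actions.

In the lower bound we give Forecaster more power. In each round he may announce a new forecast of the future, depending on the past observations and on his coin tosses. It need not agree with his earlier forecasts, and on null events he may choose its conditional probabilities freely. The exact planner takes an action that is optimal under the current forecast. He breaks ties by any fixed order on $\A$, so the result does not rely on hostile tie-breaking.

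\begin{theorem}\label{thm:lower}
There is $c>0$ such that for every sufficiently large $N$ there are an observation space of size $m<2N^2$, a family $\MMM$ of $1$-recoverable two-state systems with horizon $N$ and dimension $O(\ln^2N)$, and a policy $\pi$ with the following property. For every randomized strategy of Forecaster there are $M\in\MMM$ and $\omega$ for which the expected regret of the exact planner to $\pi$ is at least
\[
c\,N^{3/4}/\sqrt{\ln N}.
\]
\end{theorem}

For this family Theorem \ref{thm:upper} gives $O(N^{3/4}\ln^{3/2}N)$, while Corollary \ref{cor:round} gives $O(N^{1/2}\ln^{3/2}N)$. The decision makers would be better off discarding all but the leading digits of their own loss functions. Theorem \ref{thm:lower} is proved in Section \ref{sec:lower}.

\subsection*{Perturbed forecasts}

Divide time into blocks, the $k$th block having length $k$ and ending with round $n_k:=k(k+1)/2$. Let $\xi=(\xi_v)$ be independent random variables uniform on $[0,1]$, one for each $v\in\bigcup_{k\ge1}\Y^{n_k}$.

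For $Q\in\PPP(\Omega)$, let $\bar Q$ be the average of $Q$ and the uniform measure. Define a positive forecast $P=P_{Q,\xi}$ by
\begin{equation}\label{eq:noise}
P(z\mid u):=\frac{t_{uz}}{\sum_{z'\in\Y^k}t_{uz'}},\qquad t_{uz}:=\bar Q(z\mid u)+(2m)^{-k}\xi_{uz},
\end{equation}
for $u\in\Y^{n_{k-1}}$ and $z\in\Y^k$. These conditional probabilities are continuous in $(Q,\xi)$. The denominator is at most $1+2^{-k}$, and $2\prod_k(1+2^{-k})\le2e<6$. Therefore
\begin{equation}\label{eq:dominate}
Q\le6P_{Q,\xi}\qquad\text{for every }\xi.
\end{equation}

Fix a $D$-recoverable system $M$ and a policy $\pi$, and set
\begin{equation}\label{eq:eta}
\eta:=S^{-2}m^{-20\sqrt N}.
\end{equation}
Call $\sigma$ \emph{greedy} for $P$ if it uses only actions with $V_u(s,a)<V_u(s)+\eta$. Let $R(\omega,P)$ be the supremum of $L_M(\sigma,\omega)-L_M(\pi,\omega)$ over the greedy $\sigma$. For a fixed $\sigma$, being greedy is an open condition on the positive forecast $P$. Hence $R$ is lower semicontinuous.

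\begin{lemma}\label{lem:moment}
If $D\le\sqrt N$ and $0<a\le1$, then for every $Q$,
\[
\int\E_\xi\exp\Bigl(\frac a2R(\omega,P_{Q,\xi})\Bigr)\,Q(d\omega)\le\exp\Bigl(5\sqrt N\ln(2S)+\frac52a^2DN\Bigr).
\]
\end{lemma}

\begin{proof}
We will see that the noise makes all greedy policies behave almost identically within a block, given the state in which they enter it. We cannot control that state, and will pay a factor of $S$ per block for it.

\emph{Decomposition.} Let $K$ be the largest integer with $n_K\le N$. Then $K\le\sqrt{2N}$ and $N-n_K\le K$. Fix $\omega$ and $k\le K$. Let $u$ be the part of $\omega$ before block $k$, and let $z$ be the part in block $k$.

For $z'\in\Y^k$, start $\sigma$ in state $s$ after $u$ and run it on $z'$. Let $g_{\sigma,s}(z')$ be the expectation of its loss in block $k$ plus $V_{uz'}(s_{n_k+1})$. For fixed $z'$ all these numbers lie in an interval of length $k+D$. Let $\sigma^*$ be the exact planner that breaks ties by a fixed order, and set
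\begin{align*}
W_k&:=\max_s\sup_{\sigma\text{ greedy}}\bigl(g_{\sigma,s}(z)-g_{\sigma^*,s}(z)\bigr)\in[0,k+D],\\
Z_k&:=\max_s\bigl(g_{\sigma^*,s}(z)-V_u(s)\bigr)-\bigl(X^\pi_{n_k}-X^\pi_{n_{k-1}}\bigr).
\end{align*}
The increment of $X^\sigma$ over block $k$ is an average over $s$ of $g_{\sigma,s}(z)-V_u(s)$. So for a greedy $\sigma$ the increment of $X^\sigma-X^\pi$ over block $k$ is at most $Z_k+W_k$. Over the last $N-n_K$ rounds it is at most $K+D\le3\sqrt N$. Thus
\begin{equation}\label{eq:decomp}
R\le\sum_{k=1}^KZ_k+\sum_{k=1}^KW_k+3\sqrt N.
\end{equation}

\emph{The terms $Z_k$.} Fix $\xi$. Apply Lemma \ref{lem:mart} to $\pi$ and to $\sigma^*$ started in $s$, and sum over $s$. This gives $\E_P(e^{aZ_k}\mid u)\le Se^{2a^2D(k+D)}$. Multiplying over the blocks, and using (\ref{eq:dominate}) and $KD\le\sqrt2N$, we get
\begin{equation}\label{eq:Z}
\int e^{a\sum_kZ_k}\,dQ\le6S^Ke^{2a^2D(N+KD)}\le6S^Ke^{5a^2DN}.
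\end{equation}

\emph{The terms $W_k$.} This step is a perturbation argument in the spirit of \cite{hannan57} and of the isolation lemma \cite{mvv87}. Fix $\omega$, $k$, $s$, and all the noise except $\xi_{uz}$. This fixes all the functions $g_{\sigma,s}$. The number $t:=t_{uz}$ is uniform on an interval of length $\gamma:=(2m)^{-k}$. The function
\[
f(t):=\inf_\sigma\Bigl(t\,g_{\sigma,s}(z)+\sum_{z'\ne z}t_{uz'}\,g_{\sigma,s}(z')\Bigr),\qquad t\in\mathbb R,
\]
where $\sigma$ ranges over all policies, is concave. With $h:=\sqrt\eta$, the function $\phi(t):=(f(t+h)-f(t))/h$ is non-increasing, and its values lie in an interval of length $k+D$.

At the actual value of $t$ the infimum is attained by $\sigma^*$. Evaluating $\sigma^*$ at $t+h$ gives $g_{\sigma^*,s}(z)\ge\phi(t)$. A greedy $\sigma$ exceeds the infimum by at most $2k\eta$, since it gives up at most $\eta$ per round and the denominator in (\ref{eq:noise}) is at most $2$. Evaluating it at $t-h$ gives $g_{\sigma,s}(z)\le\phi(t-h)+2k\eta/h$. Therefore
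\[
\sup_{\sigma\text{ greedy}}\bigl(g_{\sigma,s}(z)-g_{\sigma^*,s}(z)\bigr)\le\phi(t-h)-\phi(t)+2kh.
\]
The integral of $\phi(t-h)-\phi(t)$ over any interval is at most $h(k+D)$. So the right-hand side has expectation at most $h(k+D)/\gamma+2kh\le4Nh/\gamma$.

Sum over $s$, and use $e^{aW_k}\le1+W_ke^{3\sqrt N}$ and $Sh=m^{-10\sqrt N}$. The expectation of $e^{aW_k}$ over $\xi_{uz}$ is then at most
\[
1+4N\,(2m)^{\sqrt{2N}}\,e^{3\sqrt N}\,m^{-10\sqrt N}\le2,
\]
because the first three factors are at most $m^{2.2\sqrt N}$, $m^{2.9\sqrt N}$, and $m^{4.4\sqrt N}$, respectively. The variables $W_{k+1},\dots,W_K$ do not depend on $\xi_{uz}$. Integrating successively for $k=1,\dots,K$, we get
\begin{equation}\label{eq:W}
\E_\xi\, e^{a\sum_kW_k}\le2^K\qquad\text{for every }\omega.
\end{equation}

Now combine (\ref{eq:decomp}), (\ref{eq:Z}), and (\ref{eq:W}) by the Cauchy--Schwarz inequality, and note that $\ln6+K\ln(2S)+3\sqrt N\le10\sqrt N\ln(2S)$.
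\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}

If $D_i>\sqrt{N_i}$ or $\Lambda_i>D_iN_i$, then $\sqrt{D_iN_i\Lambda_i}\ge N_i$ and (\ref{eq:upper}) is trivial. Discard these indices. For the others set $a_i:=\sqrt{\Lambda_i/(D_iN_i)}\le1$.

Define $\eta_i$ by (\ref{eq:eta}). Since $\ln(3N_i^2/\eta_i)\le23\sqrt{N_i}\ln(mS_i)$, there is an $\eta_i/(3N_i^2)$-net $\MMM_i'\subseteq\MMM_i$ with
\[
\ln|\MMM'_i|\le23d_i\sqrt{N_i}\ln(mS_i).
\]
For $M'\in\MMM'_i$ let $R_{i,M'}$ be the function $R$ for $M'$ and $\pi_i$. Set
\[
F(\omega,P):=\sum_i\sum_{M'\in\MMM_i'}\frac{w_i}{|\MMM'_i|}\exp\Bigl(\frac{a_i}2R_{i,M'}(\omega,P)-5\sqrt{N_i}\ln(2S_i)-\frac52\Lambda_i\Bigr).
\]
The function $t(\omega,Q):=\E_\xi F(\omega,P_{Q,\xi})$ is lower semicontinuous by Fatou's lemma. By Lemma \ref{lem:moment} it is a test. Let $Q$ be the measure given by Lemma \ref{lem:levin}. Our random forecast is $P:=P_{Q,\xi}$.

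For every $\omega$, Markov's inequality gives $F(\omega,P)\le e^x$ with probability at least $1-e^{-x}$. On this event each summand is at most $e^x$. Since
\[
\sqrt{N_i}\ln(2S_i)+\ln(|\MMM_i'|/w_i)\le\Lambda_i,
\]
we obtain, for all $i$ and $M'$,
\[
R_{i,M'}(\omega,P)\le\frac{15\Lambda_i+2x}{a_i}\le\Bigl(15+\frac x{\sqrt{N_i}}\Bigr)\sqrt{D_iN_i\Lambda_i}.
\]
Let $M\in\MMM_i$, and let $M'$ be a nearest element of the net. By (\ref{eq:close}), every exact planner for $M$ is greedy in $M'$, and its regrets in $M$ and $M'$ differ by at most $1$. This proves (\ref{eq:upper}).

\begin{remark}\label{rem:myopic}
For $S=1$ the factor $S^K$ disappears, and long blocks are not needed. For a fixed horizon take blocks of length one, noise of size $1/(mN)$ in (\ref{eq:noise}), and $\eta:=10^{-3}(mN)^{-4}$. The right-hand sides of (\ref{eq:Z}) and (\ref{eq:W}) become $6e^{4a^2N}$ and $(1+1/N)^N$. The same proof then gives expected regret $O(\sqrt{dN\ln(mN)})$ for a family of dimension $d$. So the exponent jumps from $1/2$ to $3/4$ when a second state is added.
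\end{remark}

\subsection*{Proof of Theorem \ref{thm:UC}}

Enumerate $\Pi$ as $\pi_1,\pi_2,\dots$. Apply Theorem \ref{thm:upper} to the triples $i=(j,D,N)$ with weights $(3jDN)^{-2}$. The policy is $\pi_j$. The family consists of all stationary systems on the spaces of $\pi_j$ that are $D$-recoverable with horizon $N$. Its dimension is bounded in terms of $j$ alone, so $\Lambda_i=O(\sqrt N)$ for fixed $j$ and $D$. With probability one there is a finite $x$ for which (\ref{eq:upper}) holds for all $i$.

\section{Limits of exact planning}\label{sec:lower}

This section proves Theorem \ref{thm:lower}. A system in our family contains about $\sqrt N$ bits of bad advice about $\omega$, stored as exponentially small differences between losses. A planner who follows one bit loses about $N^{1/4}$. Forecaster would like to override these tiny preferences. To stop him we separate each decision from its consequences by a long scrambling phase, which shrinks the influence of any forecast exponentially but, on random observations, preserves the decision itself.

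\subsection*{The family}

We allow losses in $[-1,3]$. Replacing $\lambda$ by $(\lambda+1)/4$ at the end does not change the planners and divides the regret by $4$.

Let $H:=\lfloor\sqrt N\rfloor$ and $K:=\lfloor N/(2H+1)\rfloor\le H$. Let $q$ be the smallest even integer with $2^q\ge N^3$, and set
\[
\kappa:=\frac1{2\sqrt{qH}},\qquad p_j:=\min\bigl\{2,\;2N^2(5/6)^{j-1}\bigr\}.
\]
Let $\Y:=\{0,1\}^l$, where $N^2\le m=2^l<2N^2$. Let $\Phi$ be the set of the $2m$ functions $y\mapsto\pm(-1)^{\langle v,y\rangle}$, $v\in\{0,1\}^l$. It is closed under negation, and the values of a uniformly random $\phi\in\Phi$ are pairwise independent fair signs. Fix a non-constant $\chi\in\Phi$.

A \emph{key} consists of $\phi_1,\dots,\phi_H\in\Phi$ and signs $c_1,\dots,c_H$. In a random key the $\phi_j$ are uniform, and are independent of each other and of the signs. The signs are fair and $q$-wise independent, and come from a sample space of size at most $(2H)^q$. (Take one bit of each of $H$ values of a random polynomial of degree less than $q$ over a field of size $2^r\in[H,2H)$.)

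A system in $\MMM$ is specified by a key and by \emph{advice} $\alpha_1,\dots,\alpha_K\in\{-1,1\}$. Its states are $b\in\{-1,1\}$. It runs for $K$ blocks of $2H+1$ rounds, and has zero loss afterwards. Block $k$ has three phases.
\begin{description}
\item[Opening] (one round, with index $j=H+1$). Decision Maker chooses the next state. He loses $p_{H+1}$ if it differs from $\alpha_k$, and nothing otherwise.
\item[Scrambling] ($H$ rounds, with indices $j=H,H-1,\dots,1$). He chooses $\phi\in\Phi$ and either a \emph{guess} in $\Y$ or no guess. He loses $p_j\I\{\phi\ne\phi_j\}$. The next state is $-b\phi(y)$ if the observation $y$ equals his guess, and $b\phi(y)$ otherwise.
\item[Betting] ($H$ rounds, $i=1,\dots,H$). He chooses $e,e'\in\{-1,1\}$ and loses
\[
e\,b\,c_i\chi(y)+\kappa\I\{e=-1\}+\I\{e'=-1\}.
\]
The next state is $e'b$, except that after the last betting round it is $1$.
\end{description}
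So in the betting phase he can reverse one bet for a fee of $\kappa$, or switch his state for a fee of $1$. Formally, $\A$ is the product of the three sets of moves, and each round uses only one coordinate.

Let us bound the dimension. The transitions are the same throughout $\MMM$. To specify a system to within $\epsilon\le1/2$ it suffices to give the signs $c_i$, the functions $\phi_j$ with $p_j>\epsilon$, and, if $p_{H+1}>\epsilon$, the advice. The number of $j$ with $p_j>\epsilon$ is $O(\ln(N/\epsilon))$, and it exceeds $K$ whenever the advice is needed. So there is an $\epsilon$-net whose size has logarithm $O(\ln^2N+\ln N\ln(1/\epsilon))$, and the dimension is $O(\ln^2N)$.

The policy $\pi$ opens each block with a fair coin toss, always takes $\phi\equiv1$, never guesses, and takes $e=e'=1$. Its expected betting loss is zero on every $\omega$. Hence
\begin{equation}\label{eq:benchmark}
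L_M(\pi,\omega)\le K\sum_jp_j=O(K\ln N).
\end{equation}

\subsection*{The influence of a forecast}

Fix a forecast $P$. For a finite sequence $u$ write
\[
\Delta_u:=V_u(1)-V_u(-1),\qquad I_u:=\sum_yP(y\mid u)\,|\Delta_{uy}|,\qquad \bar\Delta_u:=\sum_yP(y\mid u)\,\Delta_{uy}.
\]
We have $\Delta_u=0$ before an opening round and after the last block. Since the state is reset at the end of each block, later blocks add the same amount to the values of all states and actions. Therefore $\Delta_u$ does not depend on the advice, and neither do the optimal actions outside the opening rounds.

\begin{lemma}\label{lem:bet}
Suppose $u$ is followed by a betting round. Then $|\Delta_u|\le1+\kappa$. Switching is not optimal in either state unless $|\bar\Delta_u|\ge1$. For a random key this event has probability at most $N^{-2}$.
\end{lemma}

\begin{proof}
Let the round be the $i$th, and let $\beta_u:=\sum_yP(y\mid u)\chi(y)$. Write $\clip_r$ for the projection onto $[-r,r]$. The choices of $e$ and $e'$ are optimized separately. The first costs $\min(bc_i\beta_u,\;\kappa-bc_i\beta_u)$. For the second, $e'=-1$ can be optimal only if $|\bar\Delta_u|\ge1$. Subtracting the values of the two states gives
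\[
\Delta_u=c_i\clip_\kappa(2\beta_u)+\clip_1(\bar\Delta_u).
\]
In particular, $|\Delta_u|\le1+\kappa$.

Let $g_h\in[-\kappa,\kappa]$ denote the value of $\clip_\kappa(2\beta)$ in the $h$th betting round of this block. It depends on the observations but not on the key. Since $\clip_1(x)\le x^+$, backward induction gives
\[
\Delta_u\le\E_P\Bigl(\max_{i\le t\le H}\sum_{h=i}^tc_hg_h\Bigm|u\Bigr),
\]
and the symmetric lower bound holds too. It follows that
\[
|\bar\Delta_u|\le\E_P\Bigl(\max_{i\le t\le H}\Bigl|\sum_{h=i+1}^tc_hg_h\Bigr|\Bigm|u\Bigr).
\]
For fixed observations, the $q$th moment of each of these sums over the key is the same as for fully independent signs. So it is at most $(qH\kappa^2)^{q/2}=2^{-q}$. By Jensen's inequality the $q$th moment of $\bar\Delta_u$ is at most $H2^{-q}\le N^{-2}$. Now apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:scramble}
Suppose $u$ is followed by the opening or scrambling round with index $j$. Then $|\Delta_u|\le I_u\le1+\kappa$. Every optimal action has zero loss in this round unless $I_u\ge p_j$. For a random key this event has probability at most $N^{-2}$.
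\end{lemma}

\begin{proof}
Consider a scrambling round. Put $x_y:=P(y\mid u)\Delta_{uy}$, so that $I_u=\sum_y|x_y|$, and put
\[
v(\phi):=\frac12\sum_y\phi(y)x_y-\max_y(\phi(y)x_y)^+\in[-I_u/2,\,I_u/2].
\]
Choosing $\phi$ in state $b$, together with the best guess, has value
\[
\bar V+v(b\phi)+p_j\I\{\phi\ne\phi_j\},
\]
where $\bar V$ depends on neither $b$ nor $\phi$. So $\phi\ne\phi_j$ can be optimal only if $I_u\ge p_j$. Since $\Phi$ is closed under negation,
\[
V_u(b)=\bar V+\min\Bigl(v(b\phi_j),\;p_j+\min_{\phi\in\Phi}v(\phi)\Bigr).
\]
Hence $|\Delta_u|\le|v(\phi_j)-v(-\phi_j)|\le I_u$. By Lemma \ref{lem:bet} and induction, $I_u\le1+\kappa<2$. In the opening round $\Delta_u=0$, and disobeying the advice can be optimal only if $p_{H+1}\le|\bar\Delta_u|\le I_u$.

We now show that a scrambling round contracts $|\Delta|$ on average. The numbers $x_y$ depend on the key only through the signs and $\phi_1,\dots,\phi_{j-1}$. Fix these, and order the elements of $\Y$ as $z_1,z_2,\dots$ with $|x_{z_1}|\ge|x_{z_2}|\ge\cdots$. In the expression
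\[
v(\phi)-v(-\phi)=\sum_y\phi(y)x_y-\max_y(\phi(y)x_y)^++\max_y(-\phi(y)x_y)^+
\]
one of the two maxima cancels the term $y=z_1$. The other maximum is at most $|x_{z_2}|$. It is at most $|x_{z_3}|$ unless the terms $z_1$ and $z_2$ have opposite signs, which for a random $\phi$ has probability at most $1/2$. Using pairwise independence for the remaining sum,
\begin{align*}
\E_{\phi_j}|\Delta_u|&\le\Bigl(\sum_{y\ne z_1}x_y^2\Bigr)^{1/2}+\frac{|x_{z_2}|+|x_{z_3}|}2\\
&\le\sqrt{|x_{z_1}|\,(I_u-|x_{z_1}|)}+\frac{I_u}3\le\frac56I_u.
\end{align*}
By induction, $\E I_u\le2(5/6)^{j-1}$ for a random key, for all $j\le H+1$. If $p_j=2$, the event $I_u\ge p_j$ is impossible. Otherwise it has probability at most $N^{-2}$ by Markov's inequality.
\end{proof}

The two lemmas show that $|\Delta_u|<2$ always. After rescaling, every system in $\MMM$ is therefore $1$-recoverable.

\subsection*{Proof of Theorem \ref{thm:lower}}

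Let the observations be independent and uniform, and let the key be random and independent of them and of Forecaster's coins. Then the forecast announced in each round is independent of the key, so Lemmas \ref{lem:bet} and \ref{lem:scramble} apply to it.

Fix a block $k$. Call it \emph{spoiled} if, in one of its rounds, one of the following happens under that round's forecast:
\begin{itemize}
\item $I_u\ge p_j$ in the opening round or a scrambling round;
\item $|\bar\Delta_u|\ge1$ in a betting round;
\item the guess that the planner would make in one of the two states turns out to be right.
\end{itemize}
The guesses are functions of the key and the current forecast. So the third event has probability at most $2/m\le2N^{-2}$ in each scrambling round. In total, the block is spoiled with probability at most $5HN^{-2}$.

Next we choose the advice. Let $\zeta_i:=c_i\chi(y)$, where $y$ is the observation in the $i$th betting round. Let $\GGG_{i-1}$ be generated by the key, Forecaster's coins, and all observations before that round. Given $\GGG_{i-1}$, the sign $\zeta_i$ is fair. With $\mu:=1/(4\sqrt H)$, define the martingale
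\[
B_0:=0,\qquad B_i:=B_{i-1}+\mu\zeta_i\I\{|B_{i-1}|\le1/2\}.
\]
Then $|B_i|\le3/4$. Also $\E B_i^2\le1/16$, and so $\Prob(|B_i|\le1/2)\ge3/4$.

Using fresh randomness, draw a sign $b^*$ with conditional mean $B_H$. Set
\[
\alpha_k:=b^*\prod_{j=1}^H\phi_j(y_{(j)}),
\]
where $y_{(j)}$ is the observation in the scrambling round with index $j$. Do this for every block. The resulting pair $(M,\omega)$ is independent of Forecaster's coins.

If the block is not spoiled, the planner obeys the advice, follows the key, makes no right guess, and never switches. He therefore spends the whole betting phase in state $b^*$. His loss in the block is then $\sum_{i=1}^H\ell_i$, where
\[
\ell_i:=e_i(b^*)\,b^*\zeta_i+\kappa\I\{e_i(b^*)=-1\}
\]
and $e_i(b)$ is the value of $e$ he would choose in state $b$. The function $e_i$ is $\GGG_{i-1}$-measurable. Reversing is optimal only if $bc_i\beta_u\ge\kappa/2$, so he reverses in at most one state. There are two cases.
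\begin{itemize}
\item He reverses in neither state. Then
\[
\E(\ell_i\mid\GGG_{i-1})=\E(B_i\zeta_i\mid\GGG_{i-1})=\mu\,\I\{|B_{i-1}|\le1/2\}.
\]
\item He reverses in state $b_0$. Then $e_i(b)b=-b_0$ for both values of $b$, so the first term of $\ell_i$ has conditional mean zero, and
\[
\E(\ell_i\mid\GGG_{i-1})=\kappa\,\frac{1+b_0B_{i-1}}2\ge\frac\kappa8.
\]
\end{itemize}
Since $\mu\ge\kappa/8$, we conclude that $\E\ell_i\ge3\kappa/32$.

In a spoiled block the planner's loss is at least $-H$, while $\sum_i\ell_i\le2H$. So his expected loss in the block is at least
\[
\frac{3H\kappa}{32}-3H\cdot5HN^{-2}\ge\frac3{64}\sqrt{\frac Hq}-1
\]
for large $N$. By (\ref{eq:benchmark}) his expected regret is at least
\[
K\Bigl(\frac3{64}\sqrt{\frac Hq}-O(\ln N)\Bigr),
\]
which is of order $N^{3/4}/\sqrt{\ln N}$. Since $(M,\omega)$ is independent of Forecaster's coins, some fixed pair $(M,\omega)$ has at least this expected regret. This completes the proof.

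\section{Conclusion}

I end with three questions left open by these results.

\subsection*{Stationary systems}

The family of Section \ref{sec:lower} is specially designed, and its systems change with time. For the family of all stationary $D$-recoverable systems of a fixed size, this paper places the optimal exponent for exact planners between $1/2$ and $3/4$. It would be interesting to know its value, and to find natural conditions on a family under which rounding is unnecessary.

\subsection*{Computation}

Our forecasts come from Levin's lemma, and planning under them means solving a dynamic program on a tree of exponential size. Some restrictions are needed for efficiency, since competing with all stationary policies of even one system can be as hard as learning noisy parities \cite{abbasi13}. For which classes of systems are there succinct forecasts with regret close to $\sqrt N$?

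\subsection*{Between planning and big decision making}

Sharing a forecast among $J$ planners costs a factor of order $\sqrt{\ln J}$, whereas sharing it among $J$ big decision makers can cost a factor of order $J$. In the example of Section \ref{sec:DF} the decision makers hope for mutually exclusive events, and no probability measure can make all of those events worth investigating. It remains to identify the classes of big decision makers for which this conflict does not arise.

\end{document}
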